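# The Optimal Ratio for Truthful Adaptive Recruitment in Community Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A community sensing system must recruit users whose costs are private and whose data it sees only after committing to pay. How much of the utility of the best adaptive policy that knows the costs can a truthful, budget feasible mechanism retain? Singla and Krause (2013) guarantee a fraction $(e-1)/(3e)\approx0.21$ when each user's contribution is small. We present a mechanism, SeqPGreedy, whose guarantee in the same model tends to $1-1/e\approx0.632$, which is best possible. It is truthful in expectation, and it is individually rational and within budget on every run. We also show that no truthful non-adaptive mechanism guarantees $0.54$, so the optimal ratio requires reacting to the observed data.

## 1 Introduction

Traffic, air quality and similar phenomena can be monitored through privately owned devices. Singla and Krause (2013) modeled the purchase of such data as a procurement auction. Each user shares an obfuscated description of her data and bids a price. The system then recruits users one at a time, learning each participant's actual data before it chooses the next.

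**Two sources of loss** arise. Greedy selection loses a factor $1-1/e$ even when costs are known. Truthfulness loses a factor $1-1/e$ even when utility is additive and deterministic (Anari, Goel, and Nikzad 2014). We show that the two losses do not compound.

**Adaptivity** is the main obstacle. Observing a user means recruiting her, so the mechanism cannot first compute a good set and then negotiate its price. Moreover, a participant's threshold payment depends on data that the mechanism never sees.

### 1.1 Overview of our approach

We run a greedy procedure in which every user faces a randomly perturbed, ascending offer. The offer depends only on two running maxima of her weighted marginal gains. We prove an inequality for a single user that holds however the observations reduce those gains. Summing it over users trades expected utility against expected payments at the optimal rate. We then tune the price scale so that few users can affect it, and move payments between runs so that the budget always holds.

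Our contributions are:

- A truthful, budget feasible mechanism with ratio $1-1/e-o(1)$ against the optimal adaptive policy. This is tight.
- An upper bound of $0.54$ for all truthful non-adaptive mechanisms, whatever their running time.

### 1.2 Related Work

Singer (2010) introduced budget feasible mechanisms, and Chen, Gravin, and Lu (2011) improved his ratio. For deterministic monotone submodular utility with no assumption on market size, the best ratio we know of is $1/3.796$ (Han and Lu 2026). For large markets, Anari, Goel, and Nikzad (2014) obtain the tight ratio $1-1/e$ for additive utility, and $1/2$ for submodular utility in exponential time. Jalaly and Tardos (2018) obtain $0.387$ in polynomial time. Balkanski and Hartline (2016) obtain $(1-1/e)^2$ against a weaker, Bayesian benchmark. Asadpour and Nazerzadeh (2016) and Golovin and Krause (2011) study adaptive selection without incentives. We know of no later improvement for the adaptive model of Singla and Krause.

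We borrow several ideas.

- For a user whose marginal gain never changes, our final offer reproduces the logarithmic allocation rule of Anari et al. They also compute each user's price scale without her bid, and our upper bound extends their hard instance.
- Inequalities that trade $1-1/e$ of the utility against the full cost come from distorted greedy algorithms (Harshaw et al. 2019). Deng et al. (2025) make those algorithms truthful. Our inequality charges payments where theirs charge costs.
- Perturbing a greedy rule by random multipliers is familiar from online matching (Aggarwal et al. 2011).
- Estimating the optimum from discarded bidders follows Bei et al. (2012).

## 2 Problem Statement

We use the model of Singla and Krause.

**Users and utility.** There is a set $W$ of $n$ users. User $i$ covers a random set of locations $y_i$, her *profile*. Profiles are independent, with known finite distributions. A set $S$ of users has utility $g(S)=f(\bigcup_{i\in S}y_i)$, where $f$ is monotone and submodular and $f(\emptyset)=0$. Always $g(\{i\})\le f_{\max}$.

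**Adaptive policies.** A profile is revealed only when its owner is recruited. Let $\Delta(i\mid S)$ be the expected gain from adding $i$, given the profiles of $S$. It can only decrease as $S$ grows.

For an adaptively chosen $S$, let $V(S)$ be the sum of these expected gains at the moments of selection. Then $g(S)-V(S)$ is a sum of martingale differences, and each realized gain lies in $[0,f_{\max}]$. Hence
$$\mathbb E V(S)=\mathbb E g(S),\qquad \mathbb E\,(g(S)-V(S))^2\le f_{\max}\,\mathbb E g(S).\tag{1}$$

**Incentives.** User $i$ has a private cost and bids $b_i\ge0$. We write $b(S)=\sum_{i\in S}b_i$. Only participants are paid. A mechanism is:

- *truthful in expectation* if, whatever the other bids, bidding her cost maximizes each user's expected profit;
- *individually rational* if every participant always receives at least her bid;
- *budget feasible* if the payments never total more than $B$.

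**Benchmark.** SeqOpt is the best adaptive policy that knows the costs and always spends at most $B$. Its expected utility is $\mathrm{OPT}$. We put $\gamma=f_{\max}/\mathrm{OPT}$ and $\alpha=1-1/e$.

## 3 Existing Mechanisms

The table lists the guarantees as $\gamma\to0$.

| Mechanism | Utility | Ratio |
|---|---|---|
| Anari et al. | deterministic, additive | $1-1/e$ (tight) |
| Jalaly and Tardos | deterministic, submodular | $0.387$ |
| Anari et al., exponential time | deterministic, submodular | $1/2$ |
| SeqTGreedy (Singla and Krause) | stochastic, submodular | $0.211$ |
| **SeqPGreedy** | stochastic, submodular | $1-1/e$ (tight) |

**Non-adaptive mechanisms.** A mechanism for deterministic submodular utility can be applied to $S\mapsto\mathbb E g(S)$. By Theorem 6, this route cannot reach $0.54$, however good that mechanism is.

**Adaptive mechanisms.** SeqGreedy repeatedly selects the user maximizing $\Delta(i\mid S)/b_i$ and ignores incentives. SeqTGreedy follows the same order, but stops according to a proportional share rule with half the budget. Its stated guarantee is $(e-1)/(3e)-\gamma$.

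## 4 Our main mechanism: SeqPGreedy

Fix $\varepsilon\le1/20$ with $1/\varepsilon$ an integer. Put
$$B_0=(1-4\varepsilon)B,\quad B_1=(1-\varepsilon)B,\quad K=\varepsilon^{-2},\quad J=\varepsilon^{-3},\quad \delta=\varepsilon^8 .$$
Define levels $\theta_0=0$ and $\theta_l=e^{-(K-l)\varepsilon}$ for $1\le l\le K$. One level equals $1/e$, and $e\theta_1\le\varepsilon^4$.

### 4.1 Allocation policy of SeqPGreedy

The core is the following procedure, with price scale $\lambda$.

> **Sweep($\lambda$).** Independently for each user $i$, mark her *absent* with probability $\varepsilon$, and draw $U_i$ uniformly from $[0,1]$. Start with $S=\emptyset$. In each pass $l=1,\dots,K$, give every user $i\notin S$ a *turn*, in a fixed order:
>
> 1. Compute $m_{il}=\Delta(i\mid S)$ and
> $$a_{il}=\max_{l'\le l}\theta_{l'}m_{il'},\qquad \mu_{il}=e\max_{l'\le l,\ \theta_{l'}\le1/e}\theta_{l'}m_{il'} .$$
> 2. Her offer is $\lambda p_{il}$, where $p_{il}=\int_0^{U_i}\min\{a_{il},\,\mu_{il}e^{-v}\}\,dv$.
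> 3. If she is present and $b_i\le\lambda p_{il}$, add her to $S$ and observe her profile.
> 4. If $b(S)\ge B_0$, stop.

Let $\tau_i$ be the last offer that $i$ would receive if she refused every offer, or $-\infty$ if there is none.

The mechanism has three steps.

**Step 1: Scale.** Put each user in a sample $Q$ with probability $\varepsilon$. These users are never recruited. Let $H$ be the expected utility of SeqGreedy on the users of $Q$ who bid at most $B$, run until the selected bids total at least $B$ or no user remains. Put $F=H/\varepsilon^2$.

If $f_{\max}>\varepsilon^{60}F$, recruit nobody. Otherwise continue with the users $W\setminus Q$ and the capped utility $\min\{g,F\}$, which is again monotone and submodular. Put
$$\lambda_j=\frac{B_0}{j\varepsilon^3F},\qquad j=1,\dots,J .$$
Every offer at these scales is at most $p_{\max}=\varepsilon^{57}B$.

**Step 2: Weights.** For Sweep($\lambda_j$), define
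$$q_{ij}=\Pr[i\in S],\quad r_{ij}=\mathbb E[\tau_i-b_i;\ i\in S],\quad v_j=\mathbb E g(S),\quad P_j=\mathbb E\sum_{i\in S}\tau_i .$$
These are expectations over the known distributions, so they require no observations. Let $w$ be the probability vector that maximizes
$$\Phi(w)=\frac1F\sum_jw_jv_j-\frac1\varepsilon\Big(\frac1{B_0}\sum_jw_jP_j-1\Big)^+-\varepsilon^3\|w\|_2^2 .$$
Let $w^i$ be the maximizer when user $i$ is deleted, with $F$ unchanged. Call $i$ *pivotal* if $\|w^i-w\|_\infty>\delta$. Put $q_i=0$ if $i$ is pivotal and $q_i=\sum_jw_jq_{ij}$ otherwise. Finally, put
$$X_i=\sum_j(w^i_j+2\delta)q_{ij},\qquad D_i=\sum_j(w^i_j+2\delta)r_{ij},\qquad z_i=\frac{X_i-q_i}{1-q_i}.$$
Since $q_i\le X_i\le(1+2\varepsilon^5)(1-\varepsilon)<1$, we have $z_i\in[0,1]$.

**Step 3: Recruitment.** Draw a set $Z$ with $\Pr[i\in Z]=z_i$, using Lemma 3 below. Independently draw $j$ from $w$ and run Sweep($\lambda_j$). When it selects a pivotal user or a member of $Z$, give it a simulated profile drawn from that user's distribution. Recruit every other selected user and give the sweep her true profile. At the end, recruit all of $Z$.

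Throughout, $S$ includes the users whose profiles were simulated. Thus the law of the sweep does not depend on $Z$.

### 4.2 Payment characterization of SeqPGreedy

Every participant receives her bid. A member of $Z$ also receives the bonus
$$\frac{D_i}{z_i}\cdot\frac{B_1-b(S)}{B_1-\mathbb E\,b(S)},\tag{2}$$
where the expectation is over $j$ and the sweep. The users' profits are therefore paid out of whatever money the run leaves over.

### 4.3 Analysis of SeqPGreedy

We state the results with their main ideas. Complete proofs are in the appendices.

**Theorem 1.** *SeqPGreedy is truthful in expectation, even for a user who knows her own profile.*

User $i$ is recruited with probability exactly $X_i$. This is monotone in her bid because $w^i$ does not depend on her bid.

**Theorem 2.** *SeqPGreedy is individually rational.*

The stopping rule keeps the bonuses nonnegative.

**Theorem 3.** *SeqPGreedy is budget feasible.*

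The random absences imply, through Bessel's inequality, that few users are pivotal. The bonuses then fit into the unspent budget.

**Theorem 4 (main).** *If $\gamma\le\varepsilon^{60}$, the expected utility of SeqPGreedy is at least $(1-1/e-25\varepsilon)\,\mathrm{OPT}$.*

The key step shows that, up to small errors, $v_j-(P_j-B_0)/\lambda_j\ge\alpha\,\mathrm{OPT}$ at every scale. A mixture of two adjacent scales makes the payment term negligible.

As with the payments of SeqTGreedy, exact expectations may be expensive to compute, and sampling gives approximate truthfulness.

**Theorem 5.** *For any $\eta>0$, SeqPGreedy has an implementation that uses a value oracle for $f$ and runs in time polynomial in the input size, $1/\varepsilon$ and $1/\eta$. It satisfies Theorems 2–4, and no user gains more than $\eta B$ in expectation by misreporting.*

## 5 Limits of Truthful Mechanisms

Call a mechanism *non-adaptive* if its set of participants does not depend on the realized profiles.

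**Theorem 6.** *Consider mechanisms that are truthful in expectation, individually rational and budget feasible. Even when $\gamma$ is arbitrarily small:*

*(a) none guarantees a constant ratio above $1-1/e$;*

*(b) no non-adaptive one guarantees the ratio $0.54$.*

Part (a) is due to Anari, Goel, and Nikzad (2014) and shows that Theorem 4 is tight. For part (b), each location has many unreliable users. A non-adaptive mechanism keeps paying them after the location is covered.

## 6 Conclusions and Future Work

The best large-market ratio for truthful adaptive recruitment is $1-1/e$, and adaptivity is necessary to attain it.

The result is asymptotic. We have not optimized the exponent in Theorem 4, which gives no improvement at moderate values such as $\gamma=0.01$. Our mechanism is also randomized and relies on risk-neutral users, whereas the submodular mechanisms of Anari et al. and of Jalaly and Tardos are deterministic. Faster convergence, truthfulness for every realization, and correlated profiles remain open.

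## Appendix A: Proof of Theorem 1

Users in $Q$ receive nothing, and the other users cannot affect $F$. Unless stated otherwise, we therefore condition on $Q$, assume that Step 1 does not abort, and let $g$ denote the capped utility.

**Lemma 1.** *Fix the profiles, the coins of Sweep($\lambda$) and the bids of all users but $i$. Then $i$ is selected if and only if she is present and $b_i\le\tau_i$. If she is selected in pass $l$, then $b_i\le\lambda\theta_lm_{il}$ and $\tau_i\le\lambda m_{il}$.*

*Proof.* Until $i$ is selected, the run agrees with the one in which she refuses everything. Her offers in that run are nondecreasing, which gives the first claim.

If she is selected in pass $l$, then either $l=1$ or her offer has just increased. In both cases $a_{il}=\theta_lm_{il}$, so $b_i\le\lambda\theta_lm_{il}$. Had she refused, her later marginal gains would be at most $m_{il}$, and so would the later values of $a$. ∎

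**Proof of Theorem 1.** By Lemma 1, $q_{ij}$ is nonincreasing in $b_i$, and $r_{ij}=\int_{b_i}^\infty q_{ij}(t)\,dt$. Since $w^i$ does not depend on $b_i$, the function $X_i$ is nonincreasing and $D_i=\int_{b_i}^\infty X_i(t)\,dt$.

Whether the sweep selects $i$ does not depend on $y_i$. So, given $y_i$, she is recruited with probability $z_i+(1-z_i)q_i=X_i$.

Given $i\in Z$, the sweep does not use $y_i$, and the second factor of (2) has mean one. Her expected bonus is thus $D_i$. This also holds when $z_i=0$, which forces every $q_{ij}=0$ and so $D_i=0$.

With true cost $c$, her expected profit is
$$(b_i-c)X_i(b_i)+\int_{b_i}^\infty X_i(t)\,dt .$$
As in Myerson (1981), monotonicity of $X_i$ makes $b_i=c$ a maximizer. ∎

## Appendix B: Proof of Theorem 2

Each selected bid is at most $p_{\max}$, so $b(S)\le B_0+p_{\max}\le B_1-2\varepsilon B$. Hence (2) is nonnegative. ∎

## Appendix C: Proof of Theorem 3

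**Lemma 2.** *At most $\varepsilon^{-53}$ users are pivotal, and $\sum_jw_jP_j\le(1+2\varepsilon)B_0$.*

*Proof.* The standardized absence indicators are orthonormal. For any random variable $T$, Bessel's inequality therefore gives
$$\sum_i\big(\mathbb E[T\mid i\text{ absent}]-\mathbb ET\big)^2\le\mathbb ET^2/\varepsilon .$$
Apply this in each Sweep($\lambda_j$) to $T=V(S)$ and to $T=\sum_{i\in S}\tau_i/\lambda_j$. The second is at most the first by Lemma 1, and $\mathbb EV(S)^2\le4F^2$ by (1).

Conditioning on the absence of $i$ is the same as deleting her. So, with at most $8J\varepsilon^{-49}\le\varepsilon^{-53}$ exceptions, deleting a user changes every $v_j$ and every $P_j/\lambda_j$ by at most $\varepsilon^{24}F$. For such a user, $\Phi$ changes by at most $2\varepsilon^{20}$ at every point.

By strong concavity, $\Phi(w)-\Phi(w^i)\ge\varepsilon^3\|w-w^i\|_2^2$. The symmetric inequality holds for the objective without $i$. Adding the two gives $\|w-w^i\|_2^2\le2\varepsilon^{17}\le\delta^2/10$, so $i$ is not pivotal.

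Lemma 1 also gives $P_j\le\lambda_jF$. In particular $P_j\le\varepsilon^{-3}B$ for all $j$, and $P_J\le B_0$. Comparing $w$ with the point mass on $J$ shows $\Phi(w)\ge-\varepsilon^3$. The first term of $\Phi$ is at most $1$, and the second claim follows. ∎

**Lemma 3.** *One can draw $Z$ in polynomial time so that $\Pr[i\in Z]=z_i$ and, always,*
$$b(Z)\le\sum_iz_ib_i+2\max_ib_i,\qquad\sum_{i\in Z}\frac{D_i}{z_i}\le\sum_iD_i+2\max_i\frac{D_i}{z_i},$$
*where $i$ ranges over users with $z_i>0$.*

*Proof.* This is standard dependent rounding. Start from the vector $z$. While three coordinates are fractional, choose a direction on them that preserves both weighted sums. Take a mean-zero random step along it that makes one of them integral. Round the at most two remaining fractional coordinates independently. ∎

**Proof of Theorem 3.** If $i$ is not pivotal, then $1-q_i\ge\varepsilon$ gives
$$\delta\sum_jq_{ij}\le z_i\le\frac{3\delta}\varepsilon\sum_jq_{ij}\le3\varepsilon^4 .\tag{3}$$
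If $i$ is pivotal, then $z_i=X_i$. In both cases $D_i\le p_{\max}X_i$, so $D_i/z_i\le2p_{\max}/\delta$. Also, $z_i>0$ implies $b_i\le p_{\max}$.

Since $\sum_iq_{ij}b_i\le B$ for every $j$, Lemmas 2 and 3 give
$$b(Z)\le3\varepsilon^4B+(\varepsilon^{-53}+2)p_{\max}\le\varepsilon B.\tag{4}$$
Next, $\sum_ir_{ij}$ equals $P_j$ minus the expected total bid in Sweep($\lambda_j$). Therefore
$$\sum_{i\in Z}\frac{D_i}{z_i}\le\sum_jw_jP_j-\mathbb Eb(S)+3\delta\sum_jP_j+\Big(\varepsilon^{-53}+\frac4\delta\Big)p_{\max}\le B_1-\mathbb Eb(S).\tag{5}$$
The last step uses Lemma 2 and $3\delta\sum_jP_j\le3\varepsilon^2B$.

By (2) and (5), the bonuses total at most $B_1-b(S)$. The participants' bids total at most $b(S)+b(Z)$. So the payments total at most $B_1+\varepsilon B=B$. ∎

## Appendix D: Proof of Theorem 4

Bids now equal costs. Lemma 4 bounds the benchmark, Lemma 5 is the inequality for one user, and Lemma 6 combines them.

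Let $O$ be the set that an optimal policy for the instance under discussion chooses on the same profiles. For $i\in O$, let $o_i$ be her expected gain when that policy selects her. Put $o_i=0$ for $i\notin O$.

**Lemma 4.** *For any adaptively chosen $S$,*
$$g(O)\le V(S)+\sum_{i\notin S}\min\{\Delta(i\mid S),o_i\}+N,$$
*where $\mathbb EN=0$ and $\mathbb EN^2\le f_{\max}\mathbb Eg(S\cup O)$.*

*Proof.* Select $S$, and then run the optimal policy from its start, reusing any profile already seen. This is an adaptive policy that selects $S\cup O$. Each $i\in O\setminus S$ is added with expected gain at most $\min\{\Delta(i\mid S),o_i\}$. Take $N=g(S\cup O)-V(S\cup O)$ and use (1). ∎

Now consider one user, with marginal gains $m_1\ge\dots\ge m_k\ge0$ and scaled bid $c\ge0$. Define $a_l,\mu_l,p_l$ as in the sweep. Put $x_0=0$ and $x_l=\Pr_U[p_l\ge c]$. For $s\in[\theta_k,1]$, let $\omega_l$ be the length of $(\theta_{l-1},\theta_l]\cap[s/e,s]$, and put
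$$R=\mathbb E_U(p_k-c)^+,\qquad I=\sum_{l\le k}\omega_lm_l(1-x_l),$$
$$G=\sum_{l\le k}(x_l-x_{l-1})\big(\max\{\theta_l,s/e\}\,m_l-c\big)-sR .$$
Here $R$ is her expected profit, $I$ measures the gain she withholds while unselected, and $G$ is her discounted gain net of cost and profit.

**Lemma 5.** $G\ge\max\{0,\ I-c\}$.

*Proof.* The case $m_1=0$ is trivial. Otherwise rescale so that $\mu_k=1$. Put $a=a_k$ and $\sigma=\max\{s,1/e\}$. Since $m_l\le1$ whenever $\theta_l\ge1/e$, we have $1/e\le a\le\sigma\le1$. For every $l$,
$$p_l=\Psi(U,a_l),\qquad\text{where }\Psi(u,t)=\int_0^u\min\{t,e^{-v}\}\,dv .$$
Let $A=\inf\{t>0:\Psi(U,t)\ge c\}$, $\nu(t)=\Pr[A>t]$ and $\rho(t)=t\nu(t)$. Then $1-x_l=\nu(a_l)$, and $\rho(t)=\min\{t,c\}$ for $t\le1/e$. We abbreviate $\nu=\nu(a)$.

The function $\rho$ is nondecreasing on $(0,1]$. Indeed, by a change of variables, $\rho(t)$ is the largest $r\le t$ with $\int_0^r\min\{1,e^{-v/t}/t\}\,dv\le c$. This integrand is nonincreasing in $t$ for $t\ge v$.

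*Eliminating the sequence $(m_l)$.* If $x_l>x_{l-1}$, then $a_l=\theta_lm_l$ is a new maximum. We claim that in this case
$$\max\{\theta_l,s/e\}\,m_l\ge\max\{a_l,\sigma/e\}.$$
This is clear if $a_l>1/e$. Otherwise the maximum $1/e$ is first attained at some $l'\ge l$ with $\theta_{l'}\le\min\{s,1/e\}$. Then $sm_l\ge s/(e\theta_{l'})\ge\sigma$, which proves the claim. Consequently
$$G\ge G_*:=C-c(1-\nu)-\sigma R,$$
where
$$C=\mathbb E\big[\max\{A,\sigma/e\};\,A\le a\big]=\frac\sigma e-a\nu+\int_{\sigma/e}^a\nu(t)\,dt .$$

For $\theta\in(\theta_{l-1},\theta_l]$ we have $\theta m_l\le\min\{a_l,\max\{\theta,1/e\}\}$. So
$$m_l\nu(a_l)\le\frac{\rho(\theta m_l)}\theta\le\frac{\rho(\min\{a,\max\{\theta,1/e\}\})}\theta .$$
Put $c'=\rho(1/e)=\min\{c,1/e\}$. Integrating over $[s/e,s]$ gives
$$I\le I_*:=c'\ln\frac1\sigma+\int_{1/e}^a\nu(t)\,dt+a\nu\ln\frac\sigma a .$$
Monotonicity of $\rho$ also gives $I_*\ge c'$ and $a\nu\ge c'$. It remains to prove $G_*\ge I_*-c$ and $G_*\ge0$.

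*Closed forms.* Let $c_1=a\ln(1/a)\le1/e$ and $h=a+c_1$. Then $\Psi(u,a)$ equals $au$ for $u\le\ln(1/a)$, and $h-e^{-u}$ for larger $u$. This determines $\nu$, and $R$ follows from $\partial R/\partial c=-(1-\nu)$:

| Range of $c$ | $\nu$ | $R$ |
|---|---|---|
| $c<c_1$ | $c/a$ | $1/e-(h-c)\nu-(c_1-c)^2/(2a)$ |
| $c_1\le c\le h-1/e$ | $-\ln(h-c)$ | $1/e-(h-c)\nu$ |
| $c>h-1/e$ | $1$ | $0$ |

In every case $R\le1/e-(h-c)\nu$. Put $\ell=\ln(1/\sigma)-(1-\sigma)$, so that $\ell\ge(1-\sigma)^2/2$.

*First inequality, for $c\ge c_1$.* Since $\nu(t)$ is nonincreasing, $\int_{\sigma/e}^{1/e}\nu(t)\,dt\ge(1-\sigma)c'$. Therefore
$$\begin{aligned}G_*+c-I_*&\ge\nu\Big[c+\sigma(h-c)-a-a\ln\frac\sigma a\Big]-c'\ell\\&=\nu(1-\sigma)(c-c_1)+(a\nu-c')\ell\ \ge\ 0 .\end{aligned}\tag{6}$$

*First inequality, for $c<c_1$.* Now $\rho=c$ on $[1/e,a]$. So $I_*=c$, and $\nu(t)=\min\{1,c/t\}$ on $(0,a]$. We must show $G_*\ge0$.

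The quantity $C$ is constant in $\sigma$ for $\sigma\le ec$. Raising $\sigma$ to $ec$ can thus only lower $G_*$, and we may assume $\sigma\ge ec$. Then $\sigma a\ge c$ and $\int_{\sigma/e}^{1/e}\nu(t)\,dt=c\ln(1/\sigma)$, so the term $-c'\ell$ disappears from (6). With $d=(c_1-c)/a$ and the exact value of $R$,
$$G_*=-c(1-\sigma)d+c\ell+\frac{\sigma ad^2}2\ge\frac c2(1-\sigma-d)^2\ge0 .$$

*Second inequality.* If $c\le1/e$, then $G_*\ge I_*-c\ge0$.

If $c>1/e$, use $G_*\ge\mathbb E[A-c;\,A\le a]-R$, and regard the right side as a function of $a\in[1/e,1]$. Put $y=h-c$, and note that $h'=\ln(1/a)\ge0$. The function vanishes while $y\le1/e$, which includes $a=1/e$. Afterwards its derivative is
$$(a-c)\frac{h'}y-h'(1+\ln y)=\frac{h'}y\Big(y\ln\frac1y-a\ln\frac1a\Big).$$
This is nonnegative, because $1/e\le y\le a$ and $t\ln(1/t)$ decreases on $[1/e,1]$. ∎

Let $\mathrm{OPT}'$ be the optimum for the users $W\setminus Q$ with the capped utility and budget $B$.

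**Lemma 6.** *For every $j$,*
$$v_j-\frac{P_j-B_0}{\lambda_j}\ge(\alpha-7\varepsilon)\mathrm{OPT}'-\varepsilon^3F .$$

*Proof.* Write $\lambda=\lambda_j$, $c_i=b_i/\lambda$ and $\beta=B_0/B$.

Consider the filtration that first reveals all profiles, and hence $O$ and the $o_i$. It then reveals, turn by turn, only whether the user is selected. Let $x_{il}$ be as in Lemma 5, and put
$$\pi_{il}=\varepsilon+(1-\varepsilon)(1-x_{il}),\qquad\pi_{i0}=1 .$$
A history constrains each user's coins separately. So the conditional probability that $i$ is not selected at her turn in pass $l$ is $\pi_{il}/\pi_{i,l-1}$.

*One account per user.* Fix $k$, put $s=\theta_k$, and consider only the turns that take place in passes $1,\dots,k$. For each such turn let
$$\varphi_{il}=\max\{\theta_l,s/e\}\,m_{il}-c_i,\qquad\psi_{il}=\beta\omega_l\min\{m_{il},o_i\}.$$
Two accounts $Y_i$ and $\bar Y_i$ both start at $\kappa_i=\beta\min\{c_i,so_i\}+\varepsilon so_i$. At the turn of $i$ in pass $l$:

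- $Y_i$ gains $\varphi_{il}$ if she is selected, and loses $\psi_{il}$ otherwise;
- $\bar Y_i$ gains $(\pi_{i,l-1}-\pi_{il})\varphi_{il}-\pi_{il}\psi_{il}$.

Let $\Lambda_i$ start at $1$. After that turn it equals $0$ if she was selected, and $1/\pi_{il}$ otherwise.

At her turn, both $Y_i$ and $\Lambda_i\bar Y_i$ change in conditional expectation by the increment of $\bar Y_i$ divided by $\pi_{i,l-1}$. So $(Y_i-\Lambda_i\bar Y_i)/s$ is a martingale that starts at zero and moves only at the turns of $i$. The final values $\xi_i^k$ of these martingales are therefore pairwise orthogonal.

Let $R_i$ be the quantity $R$ for the turns that $i$ has had, or $0$ if she has had none. We claim that at the end
$$\bar Y_i\ge s(1-\varepsilon)R_i\ge0 .\tag{7}$$
Indeed, $\bar Y_i=\kappa_i+(1-\varepsilon)(G+sR_i)-\sum_l\pi_{il}\psi_{il}$. The last sum is at most $\beta so_i$, and it is also at most $\beta(1-\varepsilon)I+\varepsilon so_i$. Lemma 5 gives $G\ge0$ and $G\ge\beta(I-c_i)$. Use the first bound of each pair if $so_i\le c_i$, and the second of each pair otherwise.

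*The martingale error.* Let $m_i^*$ be the expected gain of $i$ when she is selected, or $0$ if she never is. Lemma 1 gives $|Y_i|\le s(m_i^*+2o_i)$. Also $\bar Y_i\le3sf_{\max}$ and $\Lambda_i\le1/\varepsilon$. Hence $|\xi_i^k|\le6f_{\max}/\varepsilon$.

Since $\Lambda_i\bar Y_i\ge0$ has mean $\mathbb EY_i$, we get $\sum_i\mathbb E|\xi_i^k|\le2\sum_i\mathbb E|Y_i|/s\le6F$. By orthogonality,
$$\mathbb E\Big(\sum_i\xi_i^k\Big)^2\le36f_{\max}F/\varepsilon .$$
Let $S_l$ be the set selected in the first $l$ passes, and let $N_l$ be its error term in Lemma 4. Put $\mathcal E=\max_k|\sum_i\xi_i^k|+\max_l|N_l|$. Then
$$\mathbb E\,\mathcal E\le7\sqrt{Kf_{\max}F/\varepsilon}\le\varepsilon^3F .\tag{8}$$

*Summing the accounts.* Now fix an outcome, and let $k$ be the last pass that the sweep enters. Write $V=V(S)$ and $\Gamma=(1-\varepsilon)\sum_i\Lambda_iR_i$. Since $b(O)\le B$, we have $\sum_i\kappa_i\le B_0/\lambda+\varepsilon s\sum_io_i$.

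Each pass $l<k$ was completed, so $\Delta(i\mid S_l)\le m_{il}$ for all $i\notin S_l$. By Lemma 4, the losses $\psi_{il}$ in that pass total at least
$$\omega_l\big(\beta g(O)-V(S_l)-|N_l|\big).$$

Suppose first that $s\ge e\theta_1$. Then $\sum_{l<k}\omega_l\ge(\alpha-\varepsilon)s$. For a user selected in pass $l$, the total coefficient of $m_i^*$ in $\varphi_{il}$ and in $\sum_{l'<k}\omega_{l'}V(S_{l'})$ is at most
$$\max\{\theta_l,s/e\}+s-\max\{\theta_{l-1},s/e\}\le(1+\varepsilon)s .$$
Sum (7) with weights $\Lambda_i$, replace $\Lambda_i\bar Y_i$ by $Y_i-s\xi_i^k$, and divide by $s$. This gives
$$\Gamma\le\frac{B_0-b(S)}{\lambda s}+(1+\varepsilon)V-\beta(\alpha-\varepsilon)g(O)+\varepsilon\sum_io_i+\mathcal E .\tag{9}$$

Suppose instead that $s<e\theta_1$. The sweep then stopped early, so Lemma 1 gives $B_0\le b(S)\le\lambda\varepsilon^4V$. Hence $\varepsilon V\ge F\ge g(O)$. In this case (9) follows by dropping all the losses $\psi_{il}$ and bounding each gain by $sm_i^*-c_i$.

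Either $s=1$ or $b(S)\ge B_0$. So (9) remains true with the denominator $\lambda s$ replaced by $\lambda$.

*Taking expectations.* Fix the profiles and the coins of all users but $i$. She remains unselected with probability equal to her last $\pi_{il}$ in the run where she refuses everything. On that event the two runs coincide. Thus $\mathbb E[(1-\varepsilon)\Lambda_iR_i]=r_{ij}/\lambda$, and
$$\mathbb E\big[\Gamma+b(S)/\lambda\big]=P_j/\lambda .$$
Moreover $\mathbb Eg(O)=\mathbb E\sum_io_i=\mathrm{OPT}'$. Since $b(S)\le B$, also $\mathbb EV=v_j\le\mathrm{OPT}'$. The lemma follows from (8), (9) and $\beta(\alpha-\varepsilon)\ge\alpha-5\varepsilon$. ∎

**Proof of Theorem 4.**

*The weights.* Let $j$ be the least index with $P_j\le B_0$. If $j=1$, let $w^\circ$ be the point mass on $1$. Otherwise let $w^\circ$ mix $j-1$ and $j$ so that the expected payment is exactly $B_0$. The numbers $B_0/\lambda_j$ start at $\varepsilon^3F$ and increase in steps of $\varepsilon^3F$. So in both cases
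$$\sum_{j'}w^\circ_{j'}\frac{P_{j'}-B_0}{\lambda_{j'}}\ge-\varepsilon^3F .$$
Lemma 6 and $\Phi(w)\ge\Phi(w^\circ)$ now give
$$\sum_jw_jv_j\ge(\alpha-7\varepsilon)\mathrm{OPT}'-3\varepsilon^3F .$$

*The simulated users.* By submodularity, the participants' true utility is at least the sum of the sweep's realized gains from users with true profiles. The law of the sweep does not depend on $Z$. By (3) and Lemma 2, the omitted gains have expectation at most $3\varepsilon^4F+\varepsilon^{-53}f_{\max}\le\varepsilon^3F$. So, given $Q$, the expected utility is at least
$$(\alpha-7\varepsilon)\mathrm{OPT}'-4\varepsilon^3F .\tag{10}$$

*The sample.* Return to the original instance and the uncapped $g$. Put $\bar o_i=\mathbb Eo_i\le f_{\max}$, so that $\sum_i\bar o_i=\mathrm{OPT}$.

For $T\subseteq W$, the optimum over the users of $T$ satisfies $\mathrm{OPT}(T)\ge\sum_{i\in T}\bar o_i$. To see this, run SeqOpt with simulated profiles outside $T$.

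By Chebyshev's inequality, $\sum_{i\in Q}\bar o_i$ is within $\varepsilon\mathrm{OPT}/2$ of $\varepsilon\mathrm{OPT}$, except with probability at most $4\gamma/\varepsilon\le\varepsilon$. Assume this event. Then $\mathrm{OPT}(Q)\ge\varepsilon\mathrm{OPT}/2$ and $\mathrm{OPT}(W\setminus Q)\ge(1-2\varepsilon)\mathrm{OPT}$.

For the greedy set $S$ of Step 1, every unselected user of $Q$ with $b_i\le B$ has $\Delta(i\mid S)\le b_iV(S)/B$. Lemma 4 therefore gives $\mathrm{OPT}(Q)\le2H$. Omitting the user who overshoots $B$ leaves a feasible policy, so $H\le\mathrm{OPT}+f_{\max}$. Hence, with a margin of at least $f_{\max}$ on each side,
$$\varepsilon\,\mathrm{OPT}/5\le H\le2\,\mathrm{OPT}.\tag{11}$$
In particular $F\ge\mathrm{OPT}$, so Step 1 does not abort.

*The cap.* Consider the optimal policy on $W\setminus Q$. Its utility exceeds $F$ with probability at most $\mathrm{OPT}/F\le5\varepsilon$. It overshoots $F$ by at most $f_{\max}$ when it first does so. What it does afterwards is a feasible policy on unobserved users, and so gains at most $\mathrm{OPT}$ in expectation. The cap thus costs at most $10\varepsilon\,\mathrm{OPT}$, and $\mathrm{OPT}'\ge(1-12\varepsilon)\mathrm{OPT}$.

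By (10) and (11), the ratio is at least
$$(1-\varepsilon)\big[(\alpha-7\varepsilon)(1-12\varepsilon)-8\varepsilon\big]\ge\alpha-24\varepsilon .\qquad∎$$

## Appendix E: Proof of Theorem 5

Every expectation in the mechanism is the mean of a variable that can be computed from at most $n+1$ simulated runs. That variable is bounded by $n$ in its natural unit, which is $f_{\max}$, $F$, $B$ or $1$. By Hoeffding's inequality, $\mathrm{poly}(n,1/\varepsilon,1/\zeta)$ samples estimate all the means within $\zeta$ units, except with probability $\zeta$. Use these empirical means, taking $q_{ij}$ and $r_{ij}$ from the same samples. The weights are found by convex quadratic programming.

Before recruiting, check $z\in[0,1]^n$ and the final bounds of (4) and (5) with the estimated values. If a check fails, recruit nobody. Individual rationality and budget feasibility then hold on every run.

The estimate of $H$ does not depend on bids outside $Q$, so it does not affect incentives. When it is accurate, it still satisfies (11) on the event assumed there.

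Suppose that the remaining estimates are accurate, and write $\zeta'=\mathrm{poly}(n,1/\varepsilon)\sqrt\zeta$. The strong concavity argument of Lemma 2 puts all weights within $\zeta'$ of their exact values. The bound $\delta^2/10$ in that lemma has slack, as do (4) and (5). So for small $\zeta$, at most $\varepsilon^{-53}$ users are pivotal and the checks pass.

However user $i$ is classified, her recruitment probability is within $\zeta'$ of $X_i$, and her expected bonus is within $\zeta'B$ of $D_i$. This holds for every bid vector. By Theorem 1, a user with cost at most $B$ gains $O(\zeta')B$ by lying. A user with a larger cost cannot profit at all.

The bound (10) changes by $O(\zeta')F$. A sufficiently small inverse-polynomial $\zeta$ therefore gives both the incentive bound $\eta B$ and the ratio $\alpha-25\varepsilon$. ∎

## Appendix F: Proof of Theorem 6

There are $M$ locations, each of value $1$, and each has its own $N$ users. A user covers her location with probability $p=L/N$, and otherwise covers nothing. Draw her cost as $p(1-u_0/t)^+$, with $t$ uniform on $[0,L]$, independently of everything else.

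**Payments.** Fix the other bids. By Myerson (1981), a user's recruitment probability $x(c)$ is nonincreasing in her cost $c$. Her expected payment is at least $cx(c)+\int_c^{c_{\max}}x$, where $c_{\max}$ is the largest possible cost. This is the payment of a random take-it-or-leave-it price with the same allocation.

For $t\in[u_0,L]$, the price $p(1-u_0/t)$ is accepted with probability $t/L$. Its expected payment is $p(t/L-u_0/L)$. So every user's expected payment is at least $p(\mathbb Ex-u_0/L)$. Summing over users, the set $S$ of participants satisfies
$$u:=\frac{p\,\mathbb E|S|}M\le u_0+\frac BM .\tag{12}$$

**Part (a).** Take $N=L=1$ and $u_0=1/e$. The mean cost is $1-2/e$. With $B=(1-2/e)M$, the law of large numbers gives $\mathrm{OPT}=(1-o(1))M$ with probability $1-o(1)$ as $M\to\infty$. By (12), the mechanism's average utility is at most $(1-1/e)M$.

**Part (b).** Take $L=10$, $u_0=1/4$ and $B=0.52M$, so that $u\le0.77$. If a non-adaptive mechanism recruits $k$ users at a location, it covers the location with probability $1-(1-p)^k$. By concavity, its average utility is at most $M(1-(1-p)^{0.77/p})$. Since $1-e^{-0.77}<0.537$, this is below $0.538M$ for large $N$.

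Now consider the policy that, at each location, recruits users in increasing order of $t$ until the location is covered. It succeeds with probability at least $1-e^{-10}$. Its expected cost per location is
$$\int_{1/4}^{10}\Big(1-\frac1{4t}\Big)\Big(1-\frac tN\Big)^{N-1}dt .$$
As $N\to\infty$, this tends to a limit smaller than
$$e^{-1/4}-\frac14\int_{1/4}^\infty\frac{e^{-t}}t\,dt<0.7789-\frac{1.044}4<0.518 .$$
Fix a large $N$, stop the policy before it exceeds $B$, and let $M\to\infty$. By the law of large numbers, $\mathrm{OPT}\ge0.999M$ with probability $1-o(1)$ over the costs.

Hence some cost vector has $\mathrm{OPT}\ge0.999M$, and so $\gamma=O(1/M)$, while the mechanism obtains at most $(0.538+o(1))M<0.54\,\mathrm{OPT}$. ∎
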